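# Self-averaging of Fisher zeroes with Gaussian disorder, and the plateau of classical spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

An averaged computation of Fisher zeroes describes a single sample only if $\ln|Z|$ is self-averaging at complex temperature. There it has infinitely deep spikes, and the usual concentration inequalities do not apply. We prove a concentration inequality for $\ln|Z|$ that holds for every finite-dimensional Hamiltonian, classical or quantum, depending affinely on Gaussian couplings. With the usual extensive scaling, the smoothed density of zeroes is self-averaging in every bounded region of the plane, with fluctuations $O(1/\ln N)$. On average over time, the quenched spectral form factor is self-averaging up to times $o(N^{1/2})$, and up to $o(N^{3/2})$ in the SYK model. The rate $1/\ln N$ and the time $N^{1/2}$ are optimal in this generality.

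At later times, including exponentially long ones, we treat classical spins. Any Ising Hamiltonian, perturbed by arbitrarily weak Gaussian fields and all-to-all couplings, has a plateau $\ln|Z(\beta)|\simeq\frac12\ln Z(2\,\mathrm{Re}\,\beta)$ at every temperature, with exponentially rare extensive spikes. The zero-field Sherrington–Kirkpatrick model reaches this plateau by time $(\ln N)^4$. From time $N^2$ on its fluctuations are Gaussian, even in the glass phase.

## 1 Introduction

The spectral form factor (SFF) is the squared modulus of the partition function at a complex inverse temperature $\beta=\beta_R+i\beta_I$, where $\beta_I$ is the time. It is a standard probe of quantum chaos, in particular in the Sachdev–Ye–Kitaev (SYK) model [2], and it is not self-averaging [3]. Bunin, Foini and Kurchan [1] traced its deep spikes to Fisher zeroes lying close to the line of constant $\beta_R$.

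Their picture rests on two general assertions. The first is that, despite the spikes, the average of $\frac1N\ln|Z|$ gives the density of zeroes of a single sample. This assumption also underlies replica computations of zeroes [4, 5] and the study of the quenched SFF [6]. The second is that in a plateau $\ln|Z(\beta)|\simeq\frac12\ln Z(2\beta_R)$, so that the density of zeroes measures the variance of the energy at inverse temperature $2\beta_R$.

At real temperature, self-averaging follows from the fact that $\ln Z$ is a Lipschitz function of the couplings. At complex temperature this fails at every zero, a difficulty noted in [7]. Results in regions containing zeroes have therefore relied on solving the model. Derrida's phase diagram for the Random Energy Model (REM) [8] was proved by Kabluchko and Klimovsky [7], using the independence of the levels. Klimovsky and Nguyen [9] solved the spherical two-spin model through its random matrix representation. For other mean-field glasses [10] and for SYK [11], zero-free regions are known at high temperature. We know of no previous model-independent result in regions that contain zeroes.

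In this paper we prove the first assertion for Gaussian disorder without solving any model. With extensive scaling it holds in every bounded region of the plane, and on average over polynomially long windows of time. We use the localization lemma [12], which was applied to small values of polynomials and analytic functions by Carbery and Wright [13] and by Nazarov, Sodin and Volberg [14]. A partition function has an effective degree of order $N$, so a direct use of that method gives only fluctuations $O(N)$. The additional observation is that a Gaussian measure localizes to segments of effective length $O(1)$, whereas $Z$ is controlled up to distance $\sqrt N$. This lowers the degree to $N/\ln N$.

We prove the second assertion for classical spins with a Gaussian mean-field component, at all real temperatures and with no upper limit on the time. The exponentially long times of SYK are not reached by either argument.

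Section 2 treats self-averaging. Section 3 establishes the plateau for an arbitrary Ising Hamiltonian with weak disorder. Section 4 deals with the zero-field Sherrington–Kirkpatrick (SK) model and the distribution of its fluctuations.

## 2 Fisher zeroes and self-averaging

Let $H_0,V_1,\dots,V_m$ be Hermitian $D\times D$ matrices, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. Put
$$H(g)=H_0+\sum_a g_aV_a,\qquad Z(\beta)=\mathrm{Tr}\,e^{-\beta H(g)},\qquad \Lambda=\max_{v\in\mathbb R^m,\,|v|=1}\Big\|\sum_a v_aV_a\Big\| .$$
Classical systems correspond to diagonal matrices. The amount of cancellation in $Z$ is measured by
$$Y=\ln Z(\beta_R)-\ln|Z(\beta)|\ \ge 0 .$$
In Sections 2 and 3, $C$ and $c$ denote positive absolute constants. We write $\mathrm{sd}$ for the standard deviation over samples.

**Theorem 1.** *Fix $\beta\in\mathbb C$ such that $Z(\beta)$ does not vanish for all $g$. Then $\mathbb EY<\infty$. Take $L>0$ with $L\ge|\beta|\Lambda$, take $A\ge\max(\mathbb EY,2L)$, and put $W=A/\ln(A/L)$. For all $\lambda\ge1$,*
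$$\mathbb P\Big(\big|\ln|Z(\beta)|-\mathbb E\ln|Z(\beta)|\big|>C(\lambda W+\lambda^2L)\Big)\le4e^{-\lambda}.$$
*In particular, $\mathrm{sd}\,(\ln|Z(\beta)|)\le CW$.*

We shall see that typically $A$ is of order $N$ and $L$ of order $\sqrt N$, so that $W$ is of order $N/\ln N$.

### Near-misses in the space of couplings

**Proposition 2.** *Let $f$ be entire on $\mathbb C^m$. Let $\lambda\ge1$, $r=5\sqrt\lambda$ and $R\ge8r$. Let $E,F\subset\mathbb R^m$ be open, with $\mathbb P(g\in E)>e^{-\lambda}$ and $\mathbb P(g\in F)>\eta\ge e^{-\lambda}$. Suppose that for every $x\in E$ we have $f(x)\neq0$ and*
$$|f(x+zv)|\le e^{M}|f(x)|\qquad(v\in\mathbb R^m,\ |v|=1,\ z\in\mathbb C,\ |z|\le R).$$
*Then there are $x_1\in E$ and $x_2\in F$ with $|x_1-x_2|\le2r$ and*
$$\ln\left|\frac{f(x_1)}{f(x_2)}\right|\le\frac{CM}{\ln(R/r)}\,\ln\frac{2\lambda}{\eta}.$$

*Proof. (i) Reduction to a segment.* The localization lemma [12] states the following. If two lower semicontinuous integrable functions on $\mathbb R^m$ have positive integrals, then both have positive integrals along some segment, possibly a point, with weight $l^{m-1}$ for some nonnegative affine function $l$.

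Apply it to $(1_E-e^{-\lambda})e^{-|x|^2/2}$ and $(1_F-\eta)e^{-|x|^2/2}$. If the segment is a point, that point lies in $E\cap F$ and we are done. Otherwise we obtain a probability measure $\nu$ on a segment, with
$$\nu(E)>e^{-\lambda},\qquad\nu(F)>\eta .$$
In terms of the arc length $s$, its density is $e^{-s^2/2}$ times a log-concave function. Let $\mu$ and $\varsigma$ be its mean and standard deviation. We use two standard facts [15], the first valid for every log-concave density and the second due to the Gaussian factor:
$$\frac{d\nu}{ds}\le\frac C\varsigma\,e^{-c|s-\mu|/\varsigma},\qquad \nu(|s-\mu|>u)\le2e^{-u^2/2}.\tag{1}$$
The second gives $\nu(|s-\mu|>r/2)\le e^{-\lambda}/4$. Some point $x\in E$ therefore lies within $r/2$ of the mean. Take it as the origin of $s$, so that
$$\nu(|s|>r)\le e^{-\lambda}/4.\tag{2}$$

*(ii) There are few zeroes near the segment.* Let $v$ be the direction of the segment and put $\phi(z)=f(x+zv)$. The logarithm of $\phi^*(\rho)=\max_{|z|\le\rho}|\phi(z)|$ is convex in $\ln\rho$, by Hadamard's three-circle theorem. Since $\phi^*(R)\le e^M\phi^*(r)$,
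$$\ln\frac{\phi^*(8r)}{\phi^*(r)}\le\kappa:=\frac{M\ln8}{\ln(R/r)} .$$
Choose $|z_0|\le r$ with $|\phi(z_0)|=\phi^*(r)$. Then $|\phi|\le e^\kappa|\phi(z_0)|$ on $|z-z_0|\le7r$. Let $w_1,\dots,w_n$ be the zeroes of $\phi$ in $|z-z_0|<4r$. Jensen's formula gives $n\le\kappa/\ln(7/4)\le2\kappa$. Write
$$\phi=Pq,\qquad P(z)=\prod_{k=1}^n\frac{z-w_k}{l_k},\qquad l_k=\max(\varsigma,|w_k-\mu|).$$
On the circle $|z-z_0|=7r$, and hence inside it,
$$|q|\le e^\kappa(4/3)^n|q(z_0)|\le e^{2\kappa}|q(z_0)| .$$
So $2\kappa-\ln|q/q(z_0)|$ is nonnegative and harmonic on $|z-z_0|<4r$. By Harnack's inequality it is at most $6\kappa$ on $|z-z_0|\le2r$. Thus $\ln|q|$ varies by at most $6\kappa$ on $[-r,r]$.

*(iii) Near-misses are rare.* We bound $P$, and may assume $n\ge1$. By (1), the density of $\nu$ is at most $C/l_k$ wherever $|s-w_k|\le l_k/2$. Therefore $\int|(s-w_k)/l_k|^{-1/2}d\nu\le C$, and Hölder's inequality gives $\int|P|^{-1/(2n)}d\nu\le C$. Hence $|P|\ge(\eta/C)^{2n}$ outside a set of measure $\eta/4$.

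In the other direction, $|P(s)|\le(1+|s-\mu|/\varsigma)^n$. By (1), this is at most $(C\lambda)^n$ outside a set of measure $e^{-\lambda}/4$.

Using (2), we can choose in $[-r,r]$ a point of $E$ where the upper bound on $|P|$ holds and a point of $F$ where the lower bound holds. For these points,
$$\ln|f(x_1)/f(x_2)|\le6\kappa+n\ln(C\lambda)+2n\ln(C/\eta).$$
Since $n\le2\kappa$, the proposition follows. ∎

*Proof of Theorem 1.* For Hermitian $X,X'$, the Trotter formula and Hölder's inequality for Schatten norms give $|\mathrm{Tr}\,e^{X+iX'}|\le\mathrm{Tr}\,e^X$. Displaying the couplings as a second argument, we get
$$|Z(\beta;x+zv)|\le Z(\beta_R;x)\,e^{L|z|}=e^{Y(x)+L|z|}\,|Z(\beta;x)|\tag{3}$$
whenever $Y(x)<\infty$. Also, $\ln Z(\beta_R;x)$ is $L$-Lipschitz in $x$.

The zero set of $Z(\beta;\cdot)$ has measure zero, so $Y$ has a finite median $y_0$. For the moment, let $A$ be any number at least $\max(y_0/2,2L)$.

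Suppose that $a\le3A$, and that the open sets $E=\{Y<a\}$ and $F=\{Y>b\}$ both have probability greater than $e^{-\lambda}$. By (3), Proposition 2 applies with
$$\eta=e^{-\lambda},\qquad R=A/L+1600\lambda,\qquad M=3A+LR .$$
Since $R/r\ge\sqrt R$, it gives
$$b-a<Y(x_2)-Y(x_1)\le2rL+C\lambda\,\frac{A+\lambda L}{\ln R}\le C(\lambda W+\lambda^2L).$$
Using this first with $a=y_0+L$, and then with $b=y_0-L$, we obtain
$$\mathbb P\big(|Y-y_0|>C(\lambda W+\lambda^2L)\big)\le2e^{-\lambda}.$$
As $L\le W$, integration shows that $\mathbb EY$ is finite and that $|\mathbb EY-y_0|\le CW$. Markov's inequality gives $y_0\le2\,\mathbb EY$, so the values of $A$ in the theorem are allowed.

Finally, ordinary Gaussian concentration puts $\ln Z(\beta_R)$ within $L\sqrt{2\lambda}$ of its mean, except with probability $2e^{-\lambda}$. Adding the two estimates proves the theorem. ∎

### Density of zeroes

For a smooth, compactly supported function $\psi$, the weighted number of Fisher zeroes $\beta_k$, counted with multiplicity, is
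$$\mathcal N(\psi)=\sum_k\psi(\beta_k)=\frac1{2\pi}\int\nabla^2\psi\ \ln|Z|\ d\beta_R\,d\beta_I .\tag{4}$$

**Corollary 3.** *Let $B,T>0$, put $S=\ln D$ and $L=\Lambda(B+T)$, and suppose that $0<L\le S/2$. For every $|\beta_R|\le B$,*
$$\frac1{2T}\int_{-T}^T\mathrm{sd}\big(\ln|Z(\beta_R+i\beta_I)|\big)\,d\beta_I\le\frac{CS}{\ln(S/L)} .\tag{5}$$
*If $\psi$ is supported in $|\beta_R|\le B$, $|\beta_I|\le T$, then*
$$\mathrm{sd}\,\mathcal N(\psi)\le CBT\,\|\nabla^2\psi\|_\infty\,\frac{S}{\ln(S/L)} .\tag{6}$$

*Proof.* Replacing $H$ by $-H$ if necessary, take $\beta_R\ge0$. Let $E_0$ be the ground state energy of a sample. The function $e^{\beta E_0}Z(\beta)$ is bounded by $D$ in the right half-plane, and is at least $1$ on the real axis.

The Poisson inequality for the half-plane to the right of $\beta_R$, applied at the point $\beta_R+T$, gives
$$\int\frac{T\,d\beta_I}{\pi(T^2+\beta_I^2)}\,\ln\big|e^{\beta E_0}Z(\beta)\big|\ge0 .$$
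The logarithm is at most $S-Y$. Since $Y\ge0$, every sample satisfies
$$\frac1{2T}\int_{-T}^TY\,d\beta_I\le\pi S .$$
Theorem 1 applies at all but isolated values of $\beta$. Taking $A=\mathbb EY+S$ and integrating gives (5). Minkowski's inequality in (4) then gives (6). ∎

By *extensive scaling* we mean $\ln D\asymp N$ and $\Lambda=O(\sqrt N)$. The latter condition holds whenever $\sum_a\|V_a\|^2=O(N)$. It covers the random-field, Edwards–Anderson, SK and $p$-spin models and their quantum versions, with any deterministic $H_0$.

For all these systems, $\mathcal N(\psi)/N$ has fluctuations $O(1/\ln N)$ for every fixed $\psi$, whatever phases its support meets. Moreover, the left side of (5) is $o(N)$ for $T=o(\sqrt N)$.

The SYK model does better. Its couplings have variance of order $N^{-3}$, and every state satisfies $\sum_{i<j<k<l}\langle\chi_i\chi_j\chi_k\chi_l\rangle^2=O(N^2)$ [16]. By the Cauchy–Schwarz inequality, $\Lambda=O(N^{-1/2})$. The left side of (5) is therefore $o(N)$ for $T=o(N^{3/2})$.

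### Comments on optimality

Neither the time $\sqrt N$ nor the rate $1/\ln N$ can be improved under extensive scaling alone. Both examples have a single Gaussian coupling $g$.

For $H=(1+g/\sqrt N)\sum_i\sigma_i$ we have
$$\tfrac1N\ln|Z(i\beta_I)|=\ln\big|2\cos(\beta_I+\beta_Ig/\sqrt N)\big| .$$
This has fluctuations of order one as soon as $\beta_I$ is of order $\sqrt N$.

For the rate, let $k=\lfloor N/\ln N\rfloor$ and take the levels $n+jg/\sqrt N$, with $0\le n\le N$ and $0\le j\le k$. Give them multiplicity $\binom Nn\binom kj$ if $n\ge1$, and $(1+(-1)^j)\binom kj$ if $n=0$. Then
$$Z=(1+e^{-\beta})^N\big(1+e^{-\beta g/\sqrt N}\big)^k+\big(1-e^{-\beta g/\sqrt N}\big)^k .$$
The second term has modulus $e^{-N/2+o(N)}$, so it dominates on the open set $|1+e^{-\beta}|<1/e$. Throughout that set,
$$\ln|Z|=k\ln\big(|\beta|/\sqrt N\big)+k\ln|g|+o(k),$$
and the fluctuations are of order $N/\ln N$.

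## 3 The plateau

Consider Ising spins $\sigma\in\{\pm1\}^N$ with
$$H(\sigma)=H_0(\sigma)+\frac J{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_ig_i\sigma_i .\tag{7}$$
Here $H_0$ is any deterministic real function, and $J,h>0$.

For a nondegenerate spectrum, the time average of $|Z(\beta)|^2$ is $Z(2\beta_R)$. This does not determine the typical value. If $H_0=0$ and $J=0$, then $Z=\prod_i2\cosh(\beta hg_i)$ and all zeroes lie on the imaginary axis; see [17] for the related case of free fermions. Nor can one treat the $2^N$ phases as independent, since they are generated by only $O(N^2)$ random numbers.

**Theorem 4.** *For the model (7), let $0<p\le1/4$ and suppose that*
$$|\beta_I|\ge\max\left(\frac1{p\min(J,h)},\ \frac{|\beta_R|}{p^2}\right).$$
*Then*
$$\mathbb P\Big(\big|\ln|Z(\beta)|-\tfrac12\ln Z(2\beta_R)\big|>CpN\Big)\le Ce^{-p^2N/4}.$$

The constants do not depend on $H_0$, on the temperature or on the time. By Fubini's theorem, spikes of depth $CpN$ occupy an exponentially small expected fraction of any time interval beyond this threshold, as predicted in [1].

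### Counting four replicas

Let $K(\sigma)=N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_ig_i\sigma_i$. For four configurations and $\omega>0$, define
$$Q=\mathbb E\big[K(\sigma^1)+K(\sigma^2)-K(\sigma^3)-K(\sigma^4)\big]^2,\qquad\Theta_\omega(\sigma^1,\sigma^2)=\sum_{\sigma^3,\sigma^4}e^{-\omega^2Q/2}.$$
The next lemma is a finite-time version of the pairing argument used for commuting quantum circuits in [18].

**Lemma 5.** *We have $Q=0$ only if $(\sigma^3,\sigma^4)$ is a permutation of $(\sigma^1,\sigma^2)$. Always, $\Theta_\omega\le2e^{N/\omega^2}$. If $\rho>0$ is fixed and $\omega^2/\ln N\to\infty$, then $\Theta_\omega\le2+o(1)$ uniformly over pairs at Hamming distance $d\ge\rho N$.*

*Proof.* Let $b$ be the number of sites where $\sigma^1_i+\sigma^2_i\neq\sigma^3_i+\sigma^4_i$. There are at most $\binom Nb3^b$ choices for these sites and the spins on them.

Among the other sites, let $n$ have $\sigma^1_i\neq\sigma^2_i$, so that $n\ge d-b$. On each of these, $(\sigma^3_i,\sigma^4_i)$ either copies or swaps $(\sigma^1_i,\sigma^2_i)$. On all remaining sites the four spins agree. If $j$ sites are swapped, then
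$$Q\ge4b+16\,j(n-j)/N ,$$
where the second term comes from the bonds joining a copied site to a swapped one. This proves the first statement.

By symmetry under $j\to n-j$,
$$\sum_j\binom nje^{-8\omega^2j(n-j)/N}\le2\sum_{j\le n/2}\binom nje^{-4\omega^2jn/N}\le2\exp\big(ne^{-4\omega^2n/N}\big).$$
The sum over $b$ contributes at most $(1+3e^{-2\omega^2})^N$. The inequality $e^{-x}\le1/(ex)$ now gives $\Theta_\omega\le2e^{N/\omega^2}$.

For the last statement, the terms with $b>\rho N/2$ total at most $4^Ne^{-\omega^2\rho N}$. In all other terms $n\ge\rho N/2$, and both $ne^{-4\omega^2n/N}$ and $Ne^{-2\omega^2}$ tend to zero. ∎

### The spikes

*Proof of Theorem 4.* By conjugation we may take $\beta_I>0$. Put $\omega=1/p$. Since $\omega/\beta_I\le\min(J,h)$, we can split each Gaussian coupling into two independent parts and write
$$H=H'+\frac\omega{\beta_I}K .\tag{8}$$
Condition on $H'$, and let $Z'$ be its partition function. Then
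$$f:=\frac{Z(\beta)}{\sqrt{Z'(2\beta_R)}}=\sum_\sigma a_\sigma e^{-\zeta K(\sigma)},\qquad\sum_\sigma|a_\sigma|^2=1,$$
where $\zeta=\epsilon+i\omega$ and $\epsilon=\beta_R\omega/\beta_I$. The hypothesis gives $|\epsilon|\le p$.

*(i) Normalization.* The ratio $Z(2\beta_R)/Z'(2\beta_R)$ equals $\sum|a_\sigma|^2e^{-2\epsilon K(\sigma)}$. Since $K(\sigma)$ has variance at most $3N/2$, this ratio has mean at most $e^{3p^2N}$. By Jensen's inequality, its logarithm is bounded below by a centred Gaussian of variance at most $6p^2N$. So the logarithm lies within $CpN$ of zero, except with probability $2e^{-p^2N}$. It remains to bound $\big|\ln|f|\big|$.

*(ii) Fourth moment.* Gaussian integration gives
$$\mathbb E|f|^4\le e^{12\epsilon^2N}\sum|a_{\sigma^1}a_{\sigma^2}a_{\sigma^3}a_{\sigma^4}|\,e^{-\omega^2Q/2}.$$
Bound the product by $\frac12(|a_{\sigma^1}a_{\sigma^2}|^2+|a_{\sigma^3}a_{\sigma^4}|^2)$ and use Lemma 5:
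$$\mathbb E|f|^4\le e^{12\epsilon^2N}\sum_{\sigma^1,\sigma^2}|a_{\sigma^1}a_{\sigma^2}|^2\,\Theta_\omega\le2e^{13p^2N}.\tag{9}$$
Markov's inequality gives the required upper bound on $\ln|f|$.

*(iii) Moments over the fields.* Let $\mathbb E_h$ denote the average over the fields $g_i$ in $K$ only, and put $\mu_s=\mathbb E_h|f|^s$. By (9), $\mu_4\le e^{14p^2N}$ except with probability $2e^{-p^2N}$.

The Gram matrix of the two functions $e^{\pm\zeta g_i}$ has diagonal entries $e^{2\epsilon^2}$ and off-diagonal entries $e^{-2\omega^2}$. Taking its $N$-th tensor power, and writing $K_2$ for the pair part of $K$, we get
$$\mu_2\ge(1-e^{-2\omega^2})^N\sum_\sigma|a_\sigma|^2e^{-2\epsilon K_2(\sigma)} .$$
The logarithm of the sum is bounded below by a centred Gaussian of variance at most $2p^2N$. Hence $\mu_2\ge e^{-Cp^2N}$ except with probability $e^{-p^2N/4}$.

When both bounds hold, Hölder's inequality gives
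$$\mu_p\ge\mu_2^{\,2-p/2}\,\mu_4^{\,-1+p/2}\ge e^{-Cp^2N}.\tag{10}$$

*(iv) From a positive to a negative moment.* As a function of one field, $f=f_+e^{\zeta g_i}+f_-e^{-\zeta g_i}$. Almost surely $f_+$ and $f_-$ are not both zero. Write
$$\ln|f|=\ln\max(|f_+|,|f_-|)+\xi_i .$$
Since $|1+ue^{i\theta}|\ge|\sin\theta|$ for real $u$, there is a phase $\alpha$ independent of $g_i$ such that
$$e^{-|g_i|}\,|\sin(2\omega g_i+\alpha)|\le e^{\xi_i}\le2e^{|g_i|}.$$
As $\omega\ge1$, it follows that $\mathbb E_{g_i}e^{|\xi_i|/2}\le C$, uniformly in the other variables. Induction on the number of fields also shows that $\ln|f|$ is integrable.

Reveal the fields one at a time. The martingale increments of $\ln|f|$ are
$$\Delta_i=\mathbb E_h\big[\xi_i-\mathbb E_{g_i}\xi_i\ \big|\ g_1,\dots,g_i\big].$$
By Jensen's inequality, the mean of $e^{|\Delta_i|/2}$ given $g_1,\dots,g_{i-1}$ is at most $C$. Since $\Delta_i$ is conditionally centred and $p\le1/4$, the conditional mean of $e^{\pm p\Delta_i}$ is at most $e^{Cp^2}$. Therefore
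$$\mu_{\pm p}\le\exp\big(\pm p\,\mathbb E_h\ln|f|+Cp^2N\big),\qquad\text{so that}\qquad\mu_p\,\mu_{-p}\le e^{Cp^2N}.$$
Together with (10), this gives $\mu_{-p}\le e^{Cp^2N}$. By Markov's inequality, $\ln|f|\ge-(C+1)pN$ except with conditional probability $e^{-p^2N}$. ∎

### Density of zeroes

**Corollary 6.** *Consider a sequence of models (7) with fixed $J,h>0$. Suppose that $\frac1N\ln Z(x)$ converges in probability to a finite deterministic $\Phi(x)$ for every real $x$. Let $t_N\to\infty$ at any speed. Then, vaguely in probability,*
$$\frac1N\sum_k\delta_{\beta_k-it_N}\longrightarrow\Omega\,d\beta_R\,d\beta_I,\qquad\Omega=\frac1\pi\,\Phi''(2\beta_R),\tag{11}$$
*where the derivative is taken in the sense of distributions.*

*Proof.* Let $u_N(w)=\frac1N\ln|Z(w+it_N)|$. By Theorem 4, $u_N(w)\to\frac12\Phi(2\,\mathrm{Re}\,w)$ in probability for each $w$. Also, $u_N(w)$ is bounded above by the convex function $\frac1N\ln Z(\mathrm{Re}\,w)$.

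By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the $u_N$ converge almost everywhere and are locally uniformly bounded above. Subharmonic functions with such an upper bound are precompact in $L^1_{\rm loc}$, unless a subsequence tends to $-\infty$ [19]. So the convergence holds in $L^1_{\rm loc}$, and (4) gives (11). ∎

Equation (11) is the plateau density proposed in [1]. A first-order transition at real inverse temperature $x_c$ appears in it as a line of zeroes at $\beta_R=x_c/2$.

## 4 The Sherrington–Kirkpatrick model

We now take $H=N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$. There are no fields to average over, and Proposition 2 takes their place. In this section $\beta_R$ is fixed, and constants may depend on it.

**Theorem 7.** *Let $\beta_R$ be any real number, and let $\beta_I$ depend on $N$.*

*(a) If $\beta_I\ge(\ln N)^4$, then with probability tending to one,*
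$$\ln|Z(\beta)|=\tfrac12\ln Z(2\beta_R)+O(N/\ln N).$$

*(b) If $\beta_I\ge N^2$, then $Z(\beta)/\sqrt{2Z(2\beta_R)}$ converges in law to a standard complex Gaussian.*

*(c) If $\beta_I\ge N^2$ and $|\beta_R|<1/2$, the zeroes of $z\mapsto Z(\beta+z/\sqrt N)$ converge in law to those of $\sum_{k\ge0}\xi_kz^k/\sqrt{2^kk!}$, where the $\xi_k$ are independent standard complex Gaussians.*

By (a) and the proof of Corollary 6, equation (11) holds for $t_N\ge2(\ln N)^4$, with $\Phi$ given by the Parisi formula [20].

By (b), the logarithm of the normalized SFF has the limiting density $e^{y-e^y}$ that was studied at high temperature in [6]. When each sample is normalized by its own $Z(2\beta_R)$, this law persists in the glass phase. The factor $2$ comes from spin reversal. The point process in (c) is the one found for the REM in [7].

### Preliminaries

Use (8) again, now with $K(\sigma)=g\cdot x_\sigma$, where $x_\sigma=N^{-1/2}(\sigma_i\sigma_j)_{i<j}$. Summing over $\mathcal C=\{\sigma:\sigma_N=1\}$, we have
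$$f:=\frac{Z(\beta)}{\sqrt{2Z'(2\beta_R)}}=\sum_{\sigma\in\mathcal C}a_\sigma e^{-\zeta K(\sigma)},\qquad\sum_{\sigma\in\mathcal C}|a_\sigma|^2=1 .$$
As before, $\zeta=\epsilon+i\omega$ with $\epsilon=\beta_R\omega/\beta_I$. Averages are conditional on $H'$ unless stated otherwise. For configurations at Hamming distance $d$, put $d_*=\min(d,N-d)$. Then
$$|x_\sigma|^2=\ell^2:=\frac{N-1}2,\qquad|x_\sigma-x_{\sigma'}|^2=\frac{4d(N-d)}N\ge2d_* .\tag{12}$$

No configuration carries much weight, at any temperature. Indeed, a union bound gives $\max|H'|\le N$ and $\max|K|\le N$ with probability tending to one. Let $\sigma^*$ maximize $e^{-xH'}$, and flip each of its spins independently with probability $\alpha=e^{-4|x|-1}$. The mean energy becomes $(1-2\alpha)^2H'(\sigma^*)$, and the entropy is at least $N\alpha\ln(1/\alpha)$. The Gibbs variational principle then gives $\ln Z'(x)\ge-xH'(\sigma^*)+\alpha N$. We may therefore assume
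$$\max_\sigma|a_\sigma|^2\le Ce^{-cN}.\tag{13}$$

To use Lemma 5, put
$$Q_0=|x_{\sigma^1}+x_{\sigma^2}-x_{\sigma^3}-x_{\sigma^4}|^2,\qquad T_i=\sum_j\big(\sigma^1_i\sigma^1_j+\sigma^2_i\sigma^2_j-\sigma^3_i\sigma^3_j-\sigma^4_i\sigma^4_j\big)^2 .$$
If each configuration is multiplied by its own $i$-th spin, the quantity $Q$ of Lemma 5 becomes $Q_0+T_i$. The average of $T_i$ over $i$ is $2Q_0$. Thus suitable global reversals give $Q\le3Q_0$.

Taking $i=N$ shows that a quadruple in $\mathcal C^4$ with $Q_0=0$ is *paired*, meaning that $(\sigma^3,\sigma^4)$ is a permutation of $(\sigma^1,\sigma^2)$. Every other quadruple has $Q_0\ge4/N$.

### Plateau regime

*Proof of (a).* Take $\omega=\ln N$, so that $\epsilon=O((\ln N)^{-3})$. Extend $a_\sigma$ evenly to the whole cube. Using $Q\le3Q_0$ and arguing as in (9), we get
$$\mathbb E|f|^4\le e^{4\epsilon^2N}\sum_{\sigma^1,\sigma^2}|a_{\sigma^1}a_{\sigma^2}|^2\,\Theta_{\omega/\sqrt3}\le Ce^{4\epsilon^2N}.$$
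For the last step, fix a small $\rho>0$. Pairs with $d<\rho N$ have exponentially small total weight by (13), and for them $\Theta=e^{o(N)}$. For the other pairs $\Theta\le2+o(1)$.

By (12), the Gram matrix of the functions $e^{-\zeta K(\sigma)}$ has diagonal entries $e^{2\epsilon^2\ell^2}$. In each row, the other entries have total modulus at most
$$e^{2\epsilon^2\ell^2}\big[(1+e^{-\omega^2})^N-1\big]=o\big(e^{2\epsilon^2\ell^2}\big).$$
With $L=|\zeta|\ell$ and the Euclidean norm on tensors, this gives, for all $k$,
$$\mathbb E|f|^2=(1+o(1))\,e^{2\epsilon^2\ell^2},\qquad\mathbb E\|\nabla^kf\|^2\le2e^{2\epsilon^2\ell^2}L^{2k}.$$

Set $\lambda=4\epsilon^2N+\ln N$ and $R=40\sqrt\lambda$. For large $N$, the Paley–Zygmund inequality gives
$$\mathbb P(|f|>1/2)\ge ce^{-4\epsilon^2N}\ge2e^{-\lambda}.$$
The continuous function $f^*(x)=\sum_kR^k\|\nabla^kf(x)\|/k!$ bounds $|f(x+zv)|$ for $|z|\le R$ and $|v|=1$. Its $L^2$ norm is at most $2e^{\epsilon^2\ell^2+LR}$, so $\mathbb P(f^*\ge e^{LR+\lambda})<e^{-\lambda}$. Hence the open set
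$$E=\{|f|>1/2,\ f^*<e^{LR+\lambda}\}$$
satisfies the hypotheses of Proposition 2, with $M=LR+\lambda+\ln2=O(N/\ln^2N)$.

Take $\eta=1/N$ and $F=\{\ln|f|<-s\}$. The proposition shows that $\mathbb P(F)>1/N$ forces $s\le CM\ln N=O(N/\ln N)$. This is the lower bound on $\ln|f|$. The upper bound follows from the second moment.

Finally, $|\ln Z(2\beta_R)-\ln Z'(2\beta_R)|\le2|\epsilon|\max|K|=O(N/\ln^3N)$ with probability tending to one. ∎

### Distribution of the fluctuations

Now take $\omega=N$. The next lemma uses Stein's method through integration by parts, in the spirit of [21].

**Lemma 8.** *Let deterministic coefficients $(a_\sigma)_{\sigma\in\mathcal C}$ satisfy (13) and $\sum|a_\sigma|^2\le C$. Put $b_\sigma=a_\sigma e^{-iNK(\sigma)}$ and $X=\mathrm{Re}\sum b_\sigma$. Uniformly over such coefficients,*
$$\mathbb Ee^{iX}=\exp\Big(-\tfrac14\sum|a_\sigma|^2\Big)+o(1).$$

*Proof.* We have $(\sum|a_\sigma|)^2\le C2^N$. In second moments, each off-diagonal term carries a factor at most $e^{-N^2}$. In fourth moments, each unpaired term carries a factor $e^{-N^2Q_0/2}\le e^{-2N}$. Since $4e^{-2}<1$, all these terms together contribute $o(1)$, even with polynomial prefactors.

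Put $\hat x_\sigma=x_\sigma/\ell$ and $\Sigma=\sum|a_\sigma|^2\hat x_\sigma\hat x_\sigma^{\mathsf T}$. The eigenvectors of $\Sigma$ with eigenvalue above $N^{-1/2}$ span a space $U$ of dimension at most $C\sqrt N$. Let $u_\sigma$ be the component of $\hat x_\sigma$ orthogonal to $U$.

The unit ball of $U$ has a $\rho$-net of size $(3/\rho)^{C\sqrt N}$. If $|u_\sigma|<\rho$, then $\hat x_\sigma$ lies within $2\rho$ of a point of the net. By (12), two configurations assigned to the same point have $d_*\le4\rho^2N$. For a small fixed $\rho$, (13) therefore shows that the configurations with $|u_\sigma|<\rho$ have exponentially small total weight. We discard them, which changes $X$ by $o(1)$ in $L^2$.

For the remaining configurations, put $y_\sigma=u_\sigma/|u_\sigma|^2$ and $M_{\sigma\sigma'}=y_\sigma\cdot\hat x_{\sigma'}$. Then $|y_\sigma|\le1/\rho$, $M_{\sigma\sigma}=1$, and
$$\sum_{\sigma,\sigma'}|a_\sigma a_{\sigma'}|^2M_{\sigma\sigma'}^2\le\sum_\sigma|a_\sigma|^2\,y_\sigma\cdot\Sigma y_\sigma\le\frac{C}{\rho^2\sqrt N}.\tag{14}$$

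The vector field $\mathbf w(g)=-(N\ell)^{-1}\sum_\sigma(\mathrm{Im}\,b_\sigma)\,y_\sigma$ has divergence $X$. Gaussian integration by parts gives
$$\mathbb E\big[Xe^{i\theta X}\big]=\mathbb E\big[(g\cdot\mathbf w+i\theta\Gamma)\,e^{i\theta X}\big],$$
where
$$\Gamma=-\mathbf w\cdot\nabla X=\tfrac12\,\mathrm{Re}\sum_{\sigma,\sigma'}M_{\sigma\sigma'}\big(b_\sigma\bar b_{\sigma'}-b_\sigma b_{\sigma'}\big).$$
Keeping the diagonal terms, $\mathbb E(g\cdot\mathbf w)^2\le C(N\ell\rho)^{-2}+o(1)$.

In $\Gamma$, the terms $b_\sigma\bar b_\sigma$ sum to $\frac12\sum|a_\sigma|^2$. What remains involves the two sums $\sum_{\sigma\neq\sigma'}M_{\sigma\sigma'}b_\sigma\bar b_{\sigma'}$ and $\sum M_{\sigma\sigma'}b_\sigma b_{\sigma'}$. Keeping the paired terms, each has mean square at most twice the left side of (14), plus $o(1)$.

Thus $\Psi(\theta)=\mathbb Ee^{i\theta X}$ satisfies $\Psi'=-\frac\theta2\big(\sum|a_\sigma|^2\big)\Psi+o(1)$ uniformly on $[0,1]$. Integrating from $\Psi(0)=1$ proves the lemma. ∎

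*Proof of (b).* Here $\epsilon=O(1/N)$, so $\mathbb E|e^{-\epsilon K(\sigma)}-1|^2=O(1/N)$. Off-diagonal terms are negligible as before. Replacing $\zeta$ by $iN$ therefore changes $f$ by $o(1)$ in $L^2$. In the same way, $Z(2\beta_R)/Z'(2\beta_R)\to1$ in probability. Lemma 8, applied to all complex multiples of $(a_\sigma)$, gives the characteristic function of a standard complex Gaussian. ∎

*Proof of (c).* Put
$$G_N(z)=e^{-\sqrt N\beta_Rz}\,\frac{Z(\beta+z/\sqrt N)}{\sqrt{2Z'(2\beta_R)}} .$$
This is a sum of the same form as $f$, with $\zeta=iN+O(1/N)$ and with coefficients satisfying
$$\sum_\sigma a_\sigma(z)\overline{a_\sigma(w)}=e^{-\sqrt N\beta_R(z+\bar w)}\,\frac{Z'\big(2\beta_R+(z+\bar w)/\sqrt N\big)}{Z'(2\beta_R)} .\tag{15}$$

Averaging now over $H'$, put $\mathcal M(u)=Z'(u)/\mathbb EZ'(u)$. The standard second-moment computation gives $\mathbb E|\mathcal M(u)|^2\le(1-|u|^2)^{-1/2}$ for $|u|<1$. By Cauchy's formula, the supremum of $|d\mathcal M/du|$ near $2\beta_R$ is tight. Also, $\mathcal M(2\beta_R)$ converges in law to a positive variable [22]. We may therefore replace $Z'$ in (15) by
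$$\mathbb EZ'(u)=2^N\exp\big[u^2(N-1)(1-\omega^2/\beta_I^2)/4\big].$$
It follows that (15) converges in probability, locally uniformly, to $e^{(z+\bar w)^2/4}$.

Apply the argument of (b) to finite linear combinations of the coefficients $a_\sigma(z)$. They satisfy (13), whose proof is locally uniform in the temperature. The finite-dimensional laws of $G_N$ thus converge to those of
$$e^{z^2/4}\sum_k\xi_k\frac{z^k}{\sqrt{2^kk!}} .$$
The conditional second moments of $G_N$ are locally bounded in probability, so the analytic functions $G_N$ form a tight sequence. Hurwitz's theorem gives the convergence of their zeroes. ∎

## 5 Conclusions

For Gaussian disorder with extensive scaling, the quenched average describes the Fisher zeroes of a single sample in every bounded region of the complex temperature plane. The proof uses no information on the phases of the model, and applies equally to classical and quantum systems. It does not assert that the average has a thermodynamic limit, or that it equals the annealed one.

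For the classical systems of Sections 3 and 4, the late-time value of $\ln|Z|$ is fixed by the thermodynamics at $2\beta_R$, and so is the density of zeroes. This holds in the glass phase and at arbitrarily long times.

For SYK our bounds stop at times of order $N^{3/2}$, long before the plateau. The first example of Section 2 shows that going further requires more information about the Hamiltonian than its dimension and the number $\Lambda$.
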